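\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Uhat}{\widehat U}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Replicable Data Valuation: The Cost of Identical Rankings\\ from Noisy Training, for Every Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data values computed from stochastic training runs change when the runs are repeated. Wang and Jia (2023) showed that the Banzhaf value best preserves the order of well-separated data points, but the ranking as a whole still varies. We determine how many training runs it takes to remove this variation. We ask for a ranking of $n$ points that orders every $\tau$-distinguishable pair correctly, and that two executions with a common public seed and independent training noise reproduce exactly with probability $1-\rho$. Let $d=\min\{n,\tau^{-2}\}$. If the runs are launched in $k$ adaptive rounds, then for every fixed $k$,
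\[
\widetilde\Theta\Big(\tau^{-2}\big(\rho^{-2}+(d/\rho^2)^{1/k}\big)\Big)
\]
runs are necessary and sufficient. The upper bound assumes only that performance scores are bounded, and it reproduces the estimated Banzhaf or Shapley values themselves. The lower bound holds for every valuation method. Thus Maximum Sample Reuse and all other non-adaptive estimators must pay a factor $d$ for identical rankings, however they are post-processed. Adaptivity reduces this factor to a subpolynomial one.
\end{abstract}

\section{Introduction}

Data valuation scores each training point by its contribution to a model (Ghorbani and Zou, 2019; Jia et al., 2019). The scores are used to discard bad data and to pay contributors. They are computed by training on many subsets of the data, so they inherit the randomness of training.

Wang and Jia (2023) showed how serious this is. They fixed the sampled subsets and repeated only the training. The average Spearman correlation between repetitions was about $0.038$ for the Shapley value and $0.856$ for the Banzhaf value. To explain the difference they introduced the \emph{safety margin}, which measures how much noise it takes to swap two well-separated points, and proved that the Banzhaf value maximizes it among semivalues. They also gave the Maximum Sample Reuse (MSR) estimator, which reaches accuracy $\tau$ with $\widetilde O(\tau^{-2})$ training runs.

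A contributor who is paid by rank, or an auditor who checks which points were deleted, needs a repeated valuation to return \emph{the same answer}. The theory of replicable algorithms (Impagliazzo et al., 2022) can provide this, but its methods multiply the cost by the dimension. For mean estimation from independent samples that factor is unavoidable (Hopkins et al., 2024; Feldman et al., 2026). Here the dimension is the size of the dataset.

A data valuer, however, chooses which subsets to train on and can revise that choice after seeing results. This paper determines how much that freedom is worth.

\underline{\textbf{The cost of identical rankings.}}
For every fixed number $k$ of adaptive rounds, we determine the number of training runs up to logarithmic factors, jointly in the dataset size, the resolution and the failure probability (Theorem~\ref{thm:main}). Table~\ref{tab} shows the case $\tau=1/n$, the scale of a typical data value.

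\underline{\textbf{Replicable values for any learning algorithm.}}
We give an estimator whose entire output vector is, with high probability, unaffected by training noise (Theorem~\ref{thm:upper}). It covers the Banzhaf, weighted Banzhaf, Shapley and Beta Shapley values. It needs no additivity, smoothness or monotonicity of the utility. With enough rounds its cost is within a subpolynomial factor of that of MSR, for constant $\rho$.

\underline{\textbf{A lower bound for all valuation methods.}}
No choice of value notion, sampling distribution or post-processing improves the trade-off (Theorem~\ref{thm:lower}). In particular, each additional round gives a polynomial saving.

\underline{\textbf{A safety margin for a sampled estimator.}}
Wang and Jia proved their safety margin for exact values, and raised the corresponding question for sampled ones. Our Banzhaf estimator nearly attains their margin for the whole ranking, with high probability over the seed (Proposition~\ref{prop:margin}).

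\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Method & Identical rankings & Training runs\\
\midrule
MSR (Wang and Jia, 2023) & no & $\widetilde O(n^2)$\\
MSR with the rounding of Kindler et al.\ (2008) & yes & $\widetilde O(n^3)$\\
Best $k$-round method (this paper) & yes & $\widetilde\Theta(n^{2+1/k})$\\
Best fully adaptive method (this paper) & yes & $n^{2+o(1)}$\\
\bottomrule
\end{tabular}
\caption{Cost of ranking $n$ points at resolution $\tau=1/n$, for a small constant $\rho$.}
\label{tab}
\end{table}

Appendix~\ref{app:related} discusses earlier work and the origin of the ideas we use. Appendix~\ref{app:proofs} contains the proofs.

\section{Background: From Semivalues to the Safety Margin}

\textbf{Set-up.}
Let $N=\{1,\dots,n\}$ be the training set, with $n\ge2$. A \emph{call} on $S\subseteq N$ trains a model on $S$ and returns a random score $\Uhat(S)\in[0,1]$. The law of the score depends on $S$ in an arbitrary, unknown way, and each call is a fresh independent draw. We call this family of laws a \emph{noisy utility} and write $U(S)=\E\,\Uhat(S)$.

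\textbf{Semivalues.}
Let $\phi^{(p)}(i)=\E[U(S\cup i)-U(S)]$, where $S$ contains each point of $N\setminus i$ independently with probability $p$. A probability measure $\mu$ on $[0,1]$ defines the semivalue
\[
\phi(i)=\int_0^1\phi^{(p)}(i)\,d\mu(p)
\]
(Dubey et al., 1981). We call $\phi$ \emph{admissible} if $\mu$ is a point mass in $(0,1)$ or has a bounded density. Point masses give the Banzhaf value ($p=1/2$) and its weighted versions (Li and Yu, 2023). Bounded densities include the Shapley value (uniform $\mu$) and Beta Shapley with both parameters at least one (Kwon and Zou, 2022).

\textbf{Distinguishability.}
Following Wang and Jia, an ordered pair $(i,j)$ is \emph{$\tau$-distinguishable} if, for each $s=0,\dots,n-2$, the average of $U(S\cup i)-U(S\cup j)$ over the sets $S\subseteq N\setminus\{i,j\}$ of size $s$ is at least $\tau$. We call a ranking \emph{$\tau$-correct} if it places $i$ above $j$ for every such pair.

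This requirement favors no particular semivalue. The difference $\phi(i)-\phi(j)$ is a convex combination of the averages above. Hence sorting any estimate of $\phi$ with $\ell_\infty$ error at most $\tau/3$ gives a $\tau$-correct ranking.

\textbf{Safety margin.}
View $U$ as a vector of length $2^n$. The safety margin is the least Euclidean norm of a perturbation of $U$ that can reverse a $\tau$-distinguishable pair. For the Banzhaf value it equals $\tau2^{n/2-1}$.

\section{A Large Safety Margin Does Not Fix the Ranking}

The safety margin says nothing about pairs that are not distinguishable, and such pairs are hard to avoid. By Bessel's inequality the Banzhaf vector has Euclidean norm at most one. Its $n$ entries can therefore be pairwise $\tau$-separated only if $\tau=O(n^{-3/2})$. At any coarser resolution, \emph{every} utility has near-ties. Drawing more samples is not a general cure, since an exact tie is broken by noise at every sample size.

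A reproducible method must resolve all near-ties in the same way in every execution, without knowing beforehand where they are. \emph{How many training runs does that take?}

\section{Replicable Data Valuation}

\subsection{Replicability as a Robustness Notion}

A \emph{$k$-round algorithm} has a random public seed. In each of at most $k$ rounds it submits a batch of calls, chosen from the seed and the scores of earlier rounds. The calls in one batch can be run in parallel.

\begin{definition}
An algorithm is a \emph{$(\tau,\rho)$-replicable ranker} if the following holds for every noisy utility. With probability at least $1-\rho$, two executions with the same seed and independent scores return the same ranking, and this ranking is $\tau$-correct. Let $m_k(n,\tau,\rho)$ be the least worst-case number of calls in one execution of a $k$-round algorithm of this kind.
\end{definition}

\begin{remark}
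\textbf{The executions share none of the randomness of training.}
This is the notion of Impagliazzo et al.\ (2022), and it matches the experiment of Wang and Jia. Fixing the training seed is often not enough to repeat a training run, because hardware and libraries add their own nondeterminism (Summers and Dinneen, 2021; Zhuang et al., 2022).
\end{remark}

\subsection{The Number of Rounds Determines the Cost}

\begin{theorem}\label{thm:main}
Let $0<\tau<1/4$, $0<\rho\le1/100$, $d=\min\{n,\tau^{-2}\}$ and $\Lambda=\log(n/(\tau\rho))$. For every fixed $k\ge1$,
\[
m_k(n,\tau,\rho)=\widetilde\Theta\Big(\tau^{-2}\big(\rho^{-2}+(d/\rho^2)^{1/k}\big)\Big),
\]
where $\widetilde\Theta$ hides powers of $\Lambda$. With no limit on the number of rounds,
\[
\Omega\big((\rho\tau)^{-2}\big)\le\min_k m_k(n,\tau,\rho)\le(\rho\tau)^{-2}\,\Lambda^{O(1)}\,e^{O(\sqrt{\log d\,\log\Lambda})}.
\]
\end{theorem}

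Replicably ordering just two points already takes $\Omega((\rho\tau)^{-2})$ calls. So, with adaptivity, reproducing the entire ranking costs little more than reproducing one comparison. Theorem~\ref{thm:main} follows from Theorems~\ref{thm:upper} and~\ref{thm:lower} below.

\subsection{Replicable Estimation of Banzhaf and Shapley Values}

\begin{theorem}\label{thm:upper}
Let $\phi$ be admissible, $\eps,\rho\in(0,1/4)$, $d=\min\{n,\eps^{-2}\}$ and $\Lambda=\log(n/(\eps\rho))$. For every $k\ge1$ there is a $k$-round algorithm that makes at most
\[
(C\Lambda)^{2k+C}\cdot\eps^{-2}\big(\rho^{-2}+(d/\rho^2)^{1/k}\big)
\]
calls and has the following property. There is a vector $\phi^*$, determined by the seed and $U$, such that with probability at least $1-\rho/3$ the algorithm returns $\phi^*$ and $\|\phi^*-\phi\|_\infty\le\eps$. The constant $C$ depends only on $\mu$.

For fixed $k$ and $\zeta\in(0,1)$ there is also such an algorithm that runs in time $\mathrm{poly}(n,1/\eps,1/\rho)$, with the factor $(C\Lambda)^{2k+C}$ replaced by $O(\Lambda^{C}(d/\rho)^\zeta)$.\footnote{Time is counted in calls, real arithmetic operations and random accesses to the seed.}
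\end{theorem}

\textbf{Intuition.}
Suppose we round a noisy estimate of $\phi$. The result is reproducible if the noise is small in the directions normal to the nearby cell boundaries. A non-adaptive estimator does not know those directions and must be precise in all of them. An adaptive one can find them and spend its calls there. For this to work we need a way to measure $\phi$ along one chosen direction, and a rounding rule for which few directions matter.

\textbf{Proof overview.}
Training on a subset aligned with a direction $g$ does not measure $\ip{\phi}{g}$, because $U$ is nonlinear. We instead train on subsets that are partly correlated with $g$, and differentiate in the correlation by polynomial interpolation. For a Gaussian $g$ this measures $\ip{\phi}{g}$ with polylogarithmic variance and negligible bias. The variance of one MSR sample for the same quantity can be of order $n$.

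We then round a Gaussian sketch of $\phi$ to an integer vector. The coordinates of the sketch are the leaves of a tree. Each node scores the integer vectors on its block by adding the scores of its children and a random bonus from the seed. Only a few candidates at each node can still win, and score differences are \emph{exactly linear} in the sketch. Each round therefore measures a few linear forms per node and moves up the tree. A random shift makes all the directions that may be measured independent of the sketching matrix. They are thus Gaussian, as the first step requires.

The same estimator tolerates a change in the mean utility, such as two laboratories with different hardware might see.

\begin{proposition}\label{prop:margin}
Consider the first algorithm of Theorem~\ref{thm:upper} for the Banzhaf value. Let two noisy utilities have means with
\[
\|U-U'\|_2\le\rho\,\eps\,2^{n/2}/(C\Lambda)^{k+C}.
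\]
Then executions on the two utilities with the same seed return the same vector with probability at least $1-\rho$.
\end{proposition}

The scale $\eps2^{n/2}$ cannot be improved: adding $3\eps\mathbf 1[1\in S]$ to $U$ moves a Banzhaf value by $3\eps$.

\subsection{Lower Bound for Replicable Ranking}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for $\tau,\rho,d$ as in Theorem~\ref{thm:main} and every $k\ge1$,
\[
m_k(n,\tau,\rho)\ge\frac{c}{\tau^2}\left(\frac1{\rho^2}+\frac{(d/\rho^2)^{1/k}}{k^3\log(d/\rho)}\right).
\]
\end{theorem}

\textbf{Proof overview.}
We draw the qualities of the points from a Gaussian prior. For a fixed seed, a replicable ranker divides the space of qualities into cells, most of which have measure $e^{-\Omega(d)}$, and it must identify the true cell. We track the negative logarithm of the posterior probability of that cell. A round of about $Q/\tau^2$ calls can be very precise in only a few directions, and these carry little information. In the other directions, hypercontractivity shows that the round divides the tracked quantity by at most about $Q$. Borell's inequality handles the last round and forces $Q^k\gtrsim d/\rho^2$.

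\section{Limitation and Future Work}

This paper is theoretical. We report no experiments, and the constants and logarithmic factors of our algorithm are too large for direct use. The bounds are worst-case over bounded noisy utilities, so a particular learner may allow cheaper valuation. The order of near-ties is decided by the seed. It is reproducible, but it carries no information about data quality, and identical points may receive values that differ by up to $2\eps$.

With unlimited rounds we determine the exponent of the cost but not the subpolynomial factor. We do not know whether that factor can be polylogarithmic in $d$. By Theorem~\ref{thm:lower}, for constant $\rho$ this would need $\Omega(\log d/\log\log d)$ rounds.

\section*{References}
{\small
K.~Banihashem, M.~Bateni, H.~Esfandiari, S.~Goudarzi, M.~Hajiaghayi. Replicable composition. arXiv:2604.10423, 2026.

C.~Borell. Geometric bounds on the Ornstein--Uhlenbeck velocity process. \emph{Z.\ Wahrsch.\ Verw.\ Gebiete} 70, 1985.

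M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar, J.~Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. \emph{STOC}, 2023.

B.~Derrida. A generalization of the random energy model which includes correlations between energies. \emph{J.\ Physique Lettres} 46, 1985.

I.~Diakonikolas, D.~Kane, V.~Kontonis, C.~Tzamos, N.~Zarifis. Agnostically learning multi-index models with queries. arXiv:2312.16616, 2023.

P.~Dubey, A.~Neyman, R.~Weber. Value theory without efficiency. \emph{Math.\ Oper.\ Res.} 6, 1981.

H.~Esfandiari, A.~Kalavasis, A.~Karbasi, A.~Krause, V.~Mirrokni, G.~Velegkas. Replicable bandits. \emph{ICLR}, 2023.

V.~Feldman, X.~Lyu, K.~Talwar. Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. arXiv:2612.46744, 2026.

A.~Ghorbani, J.~Zou. Data Shapley: Equitable valuation of data for machine learning. \emph{ICML}, 2019.

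M.~Hopkins, R.~Impagliazzo, D.~Kane, S.~Liu, C.~Ye. Replicability in high dimensional statistics. arXiv:2406.02628, 2024.

R.~Impagliazzo, R.~Lei, T.~Pitassi, J.~Sorrell. Reproducibility in learning. \emph{STOC}, 2022. arXiv:2201.08430.

R.~Jia et al. Towards efficient data valuation based on the Shapley value. \emph{AISTATS}, 2019.

A.~Kalavasis, A.~Karbasi, K.~G.~Larsen, G.~Velegkas, F.~Zhou. Replicable learning of large-margin halfspaces. arXiv:2402.13857, 2024.

G.~Kindler, R.~O'Donnell, A.~Rao, A.~Wigderson. Spherical cubes and rounding in high dimensions. \emph{FOCS}, 2008.

J.~Kleinberg, \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships. \emph{J.\ ACM} 49, 2002.

Y.~Kwon, J.~Zou. Beta Shapley: A unified and noise-reduced data valuation framework for machine learning. \emph{AISTATS}, 2022.

W.~Li, Y.~Yu. Robust data valuation with weighted Banzhaf values. \emph{NeurIPS}, 2023.

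W.~Li, Y.~Yu. One sample fits all: Approximating all probabilistic values simultaneously and efficiently. \emph{NeurIPS}, 2024.

W.~Li, Y.~Yu, B.~K.~H.~Low. Adalina: Adaptive linear approximation for the Shapley value and beyond. arXiv:2604.08438, 2026.

A.~Naor, O.~Regev. An integer parallelotope with small surface area. \emph{J.\ Funct.\ Anal.} 285, 2023.

E.~Nelson. The free Markoff field. \emph{J.\ Funct.\ Anal.} 12, 1973.

G.~Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.

C.~Summers, M.~Dinneen. Nondeterminism and instability in neural network optimization. \emph{ICML}, 2021.

J.~T.~Wang, R.~Jia. Data Banzhaf: A robust data valuation framework for machine learning. \emph{AISTATS}, 2023. arXiv:2205.15466.

D.~Zhuang, X.~Zhang, S.~Song, S.~Hooker. Randomness in neural network training: Characterizing the impact of tooling. \emph{MLSys}, 2022.
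}

\appendix

\section{Extended Related Work}\label{app:related}

\paragraph{Robust values and their estimation.}
Li and Yu (2023) extend the safety margin to structured noise and arrive at weighted Banzhaf values. Li and Yu (2024) and Li et al.\ (2026) obtain MSR-type rates for the commonly used semivalues, including the Shapley value. These works do not seek identical outputs. Their estimators draw subsets from a fixed distribution, so they are one-round algorithms in our sense.

\paragraph{Replicability in high dimensions.}
Impagliazzo et al.\ (2022) brought the rounding of Kindler et al.\ (2008) into replicable learning. That rounding separates two points with probability at most proportional to their Euclidean distance. Applied to MSR, it gives $\widetilde O(n/(\rho\tau)^2)$ calls, so the case $k=1$, $\tau\le n^{-1/2}$ of our upper bound follows from known tools.

Bun et al.\ (2023) and Hopkins et al.\ (2024) show that the dimension factor is necessary for mean estimation. Hopkins et al.\ also allow adaptive sampling of single coordinates, where their algorithm keeps this factor. The composition theorem of Banihashem et al.\ (2026) is likewise linear in the number of tasks. Esfandiari et al.\ (2023) study replicable linear bandits. We know of no earlier published trade-off between rounds and the dimension overhead of replicability.

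\paragraph{Sources of the techniques.}
Extracting the linear part of a function by a signed mixture of noise operators is Pisier's argument for bounding the $K$-convexity constant (Pisier, 1989, Chapter~2). Diakonikolas et al.\ (2023) simulate Gaussian smoothing with queries. Kalavasis et al.\ (2024) round a random projection to obtain replicability.

Shared random races are a standard form of correlated sampling (Kleinberg and Tardos, 2002). Our layered scores resemble the generalized random energy model (Derrida, 1985). Naor and Regev (2023) use a different recursion, also with a subpolynomial loss, to build tilings.

The closest lower-bound argument is that of Feldman et al.\ (2026). They use a Gaussian prior, thresholded Gaussian observations and a weak contraction of information, for one batch of independent samples. Our proof must also handle adaptively chosen directions, in which the contraction is far too weak.

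\section{Proofs}\label{app:proofs}

Sections~\ref{s:probe} and~\ref{s:round} develop the two tools. Section~\ref{s:alg} proves Theorem~\ref{thm:upper} and Proposition~\ref{prop:margin}. Section~\ref{s:lower} proves Theorems~\ref{thm:lower} and~\ref{thm:main}. We write $\Phi$ for the standard normal distribution function. Constants $C,c>0$ may change from line to line, and in the upper bound they may depend on $\mu$.

\subsection{Linear Measurements of a Nonlinear Utility}\label{s:probe}

For $x\in\R^n$ and $t\in\R$, let $S(x,t)=\{i:x_i>t\}$. Given a probability measure $\nu$ on $\R$, define
\[
F(x)=\int U(S(x,t))\,d\nu(t),\qquad \theta=\E[F(X)X],\quad X\sim\N(0,I_n).
\]
Since $0\le F\le1$, Bessel's inequality gives $\|\theta\|_2\le1$.

\begin{lemma}\label{lem:gauss}
For admissible $\phi$ there are $\nu$ and $1\le B\le C\sqrt\Lambda$, not depending on $U$, such that $\|B\theta-\phi\|_\infty\le\eps/2$.
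\end{lemma}

\begin{proof}
Put $p(t)=1-\Phi(t)$. We have $\E[X_i\mathbf 1(X_i>t)]=\Phi'(t)=-\E[X_i\mathbf 1(X_i\le t)]$. Conditioning on the other coordinates gives
\[
\E[X_iU(S(X,t))]=\Phi'(t)\,\phi^{(p(t))}(i).
\]
If $\mu$ is the point mass at $p(t)$, take $\nu$ to be the point mass at $t$ and $B=1/\Phi'(t)$.

If $\mu$ has a density $f$, choose $t_0>0$ with $\|f\|_\infty e^{-t_0^2/2}=\eps/2$. Let $B=\int_{-t_0}^{t_0}f(p(t))\,dt$, and give $\nu$ the density $f(p(t))/B$ on $[-t_0,t_0]$. Then $B\theta$ is the integral of $\phi^{(p)}\,d\mu(p)$ over $[p(t_0),p(-t_0)]$. The omitted $\mu$-mass is at most $\eps/2$, and $|\phi^{(p)}(i)|\le1$. Finally, $\sqrt{2\pi}(1-\eps/2)\le B\le2t_0\|f\|_\infty$.
\end{proof}

\begin{lemma}[Probe]\label{lem:probe}
Let $D$ be odd. There is a randomized procedure that takes $g\in\R^n$, makes one call, and returns a number in $[-2D,2D]$ with mean $\ip{\theta}{g}+\mathrm{bias}(g)$, where
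\[
\E_{g\sim\N(0,I_n)}\big[\mathrm{bias}(g)^2\big]\le D^24^{-D}.
\]
\end{lemma}

\begin{proof}
Let $s_j=\frac12\cos(j\pi/D)$ for $j=0,\dots,D$. Lagrange interpolation gives weights $c_j$ with $\sum_jc_jP(s_j)=P'(0)$ for all polynomials $P$ of degree at most $D$. The polynomial $\omega(s)=\prod_j(s-s_j)$ is even and nonzero at $0$, so $c_j=-\omega(0)/(s_j^2\omega'(s_j))$. These weights alternate in sign. Take $P(s)=\cos(D\arccos 2s)$, for which $P(s_j)=(-1)^j$. This gives $\sum_j|c_j|=|P'(0)|=2D$.

The procedure draws $j$ with probability $|c_j|/(2D)$, draws $W\sim\N(0,I_n)$ and $t\sim\nu$, and returns
\[
2D\,\mathrm{sign}(c_j)\;\Uhat\Big(S\big(s_jg+\sqrt{1-s_j^2}\,W,\ t\big)\Big).
\]
Let $F=\sum_rF_r$ be the Hermite decomposition by degree, so that $F_1(g)=\ip{\theta}{g}$. By Mehler's formula, the mean of the output equals $\sum_r(\sum_jc_js_j^r)F_r(g)$ in $L^2$. The coefficient of $F_r$ is $1$ for $r=1$ and $0$ for all other $r\le D$. For $r>D$ its absolute value is at most $D2^{-D}$. The claim follows from orthogonality and $\E F^2\le1$.
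\end{proof}

\subsection{A Layered Rounding Rule}\label{s:round}

Fix a real number $a\ge4$ and integers $M,L\ge1$ and $b\ge2$ with $b^L\ge M$. Put
\[
T=4\log(1000ML/\rho),\qquad K=\lceil Te^{5T/a}\rceil.
\]
For $\ell=0,\dots,L$, the \emph{nodes of level $\ell$} are the consecutive blocks of $b^\ell$ coordinates of $\{1,\dots,M\}$, where the last block may be shorter. Nodes at different levels are regarded as distinct. They form a tree with the coordinates as leaves and one root at level $L$. There are at most $ML$ internal nodes and at most $ML$ non-root nodes. We write $z_u$ for the restriction of a vector $z$ to the block $u$.

For each internal node $v$ and each $z\in\Z^v$, let $\Gamma_v(z)$ be an independent standard Gumbel variable, so that $e^{-\Gamma_v(z)}$ is exponential with mean one. Given $y\in\R^M$, define scores at leaves $j$ and at internal nodes $v$ by
\[
H_j(z)=-T(y_j-z)^2,\qquad H_v(z)=a\Big(\Gamma_v(z)+\sum_{u\text{ child of }v}H_u(z_u)\Big).
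\]
By induction, at a node of level $\ell$,
\begin{equation}\label{eq:linear}
H_v(z)=2Ta^\ell\ip{y_v}{z}-Ta^\ell\|y_v\|_2^2+(\text{a known function of $z$ and $\Gamma$}).
\end{equation}
Define
\[
\gap_v(z)=\max H_v-H_v(z),\qquad \cL_v(t)=\{z:\gap_v(z)\le t\},\qquad Z_v=\sum_ze^{-\gap_v(z)/2}.
\]
The \emph{rounding} $z^*(y)$ is the maximizer at the root. The next two lemmas show that it is well defined and that few candidates compete for it.

\begin{lemma}\label{lem:race}
Let $p$ be a positive probability vector on a countable set, and let $\Gamma(z)$ be independent standard Gumbel variables. Then $\log p+\Gamma$ almost surely has a unique maximizer. For $t\ge0$, a given $z$ is within $t$ of the maximum with probability at most $e^tp(z)$. For $r\ge1$, more than $r$ points are within $t$ of the maximum with probability at most $(1-e^{-t})^r$.
\end{lemma}

\begin{proof}
Label the arrivals $t_1<t_2<\cdots$ of a rate-one Poisson process independently according to $p$. The first arrival times of the labels have the same joint law as the variables $e^{-\Gamma(z)}/p(z)$. The maximizer is the first label to arrive, and $z$ is within $t$ of the maximum exactly when it arrives by time $e^tt_1$. Comparing two independent exponentials, this has probability $e^tp(z)/(e^tp(z)+1-p(z))\le e^tp(z)$.

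If more than $r$ labels arrive by that time, then $t_1/t_{r+1}\ge e^{-t}$. This ratio is distributed as the minimum of $r$ independent uniform variables on $[0,1]$.
\end{proof}

\begin{lemma}\label{lem:tree}
Fix $y$. Almost surely, every internal node has a unique maximizer. We have $Z_j\le4$ at leaves and $\E Z_v\le2$ at internal nodes. With probability at least $1-\rho/15$, all of the following hold.
\begin{enumerate}
\item[(i)] If $z\in\cL_v(T)$ and $u$ is a child of $v$, then $z_u\in\cL_u(T)$. Consequently $\|z-y_v\|_\infty\le2$.
\item[(ii)] $|\cL_v(5T)|\le K$ for every internal node $v$.
\item[(iii)] At the root, every $z\ne z^*(y)$ has $\gap(z)>\rho/5$.
\end{enumerate}
\end{lemma}

\begin{proof}
At a leaf, an integer at distance $r$ from the integer nearest to $y_j$ has gap at least $T(r^2-r)$. This gives $Z_j\le4$. Also, $\gap_j(z)\le T$ implies $(y_j-z)^2\le5/4$.

Proceed upward, and condition on all the Gumbel variables strictly below $v$. Each child $u$ has $Z_u<\infty$, so there is a probability vector $p_u\propto e^{H_u}$. It satisfies $p_u\le e^{-\gap_u}$. Lemma~\ref{lem:race}, applied to the product of the $p_u$, gives a unique maximizer at $v$ and
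\begin{equation}\label{eq:one}
\Pr[\gap_v(z)\le t]\le e^{t/a}\prod_up_u(z_u).
\end{equation}
Thus $\E|\cL_v(t)|\le e^{t/4}$, and $\E Z_v=\frac12\int_0^\infty e^{-t/2}\,\E|\cL_v(t)|\,dt\le2$.

For (i), fix a child $u$ and sum \eqref{eq:one}, with $t=T$, over all $z$ with $\gap_u(z_u)>T$. The sum is at most $e^{T/4}e^{-T/2}Z_u$. Hence (i) fails somewhere with probability at most $4MLe^{-T/4}=4\rho/1000$.

The last claim of Lemma~\ref{lem:race}, with $t=5T/a$ and $r=K$, shows that (ii) fails with probability at most $MLe^{-T}\le\rho/1000$. With $t=\rho/(5a)$ and $r=1$, it shows that (iii) fails with probability at most $\rho/20$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper} and Proposition~\ref{prop:margin}}\label{s:alg}

We may assume $k\le\Lambda$, since with $\lfloor\Lambda\rfloor$ rounds the term $(d/\rho^2)^{1/k}$ is already bounded by a constant. Let $\eps_0=\eps/(2B)$. By Lemma~\ref{lem:gauss} it suffices to estimate $\theta$ within $\eps_0$.

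\paragraph{The sketch.}
Let $G$ be an $M\times n$ matrix of independent standard Gaussians. We choose $M$, a scale $\lambda\le1$ and a decoding matrix $G^\sharp$ as follows, with $C$ large and $c$ small:
\[
\begin{array}{llll}
n\eps_0^2\ge1: & M=\lceil C\Lambda/\eps_0^2\rceil, & \lambda=1, & G^\sharp=G^\top/M;\\[2pt]
n\eps_0^2<1: & M=\lceil C(n+\Lambda)\rceil, & \lambda=c\,\eps_0\sqrt{n/\Lambda}, & G^\sharp=(G^\top G)^{-1}G^\top.
\end{array}
\]
In both cases
\begin{equation}\label{eq:M}
M=O(\Lambda^2d),\qquad M/\lambda^2=O(\Lambda^3\eps^{-2}).
\end{equation}
We use the tree of Section~\ref{s:round} with $L=kq$, so that each round handles $q$ levels. The parameters $a,b,q$ are chosen at the end, subject to
\begin{equation}\label{eq:height}
b^{kq}\ge M/\rho^2.
\end{equation}
The seed contains $G$, the table $\Gamma$ and a uniform shift $\xi\in[0,1)^M$, all independent. The internal draws of the probes come from a further independent part of the seed. Define
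\[
y=G\theta/\lambda+\xi,\qquad \phi^*=B\lambda\,G^\sharp\big(z^*(y)-\xi\big).
\]
The algorithm does not know $y$. Its task is to find $z^*(y)$.

\paragraph{Measurements.}
Set
\[
\sigma^{-2}=10^6\,T^3a^{2L}(b^q+\rho^{-2}),\qquad \beta=\frac{\rho}{500\,Ta^LM},
\]
and let $D$ be the least positive odd integer with
\begin{equation}\label{eq:D}
32M^2LK^2D^24^{-D}\le\rho\lambda^2\beta^2/10.
\end{equation}
For nonzero $x\in\Z^M$, let $g_x=G^\top x/\|x\|_2$. Then
\[
\ip{y}{x}=\frac{\|x\|_2}{\lambda}\ip{\theta}{g_x}+\ip{\xi}{x}.
\]
To \emph{measure} $\ip{y}{x}$, replace $\ip{\theta}{g_x}$ in this formula by the average of $\lceil4D^2\|x\|_2^2/(\lambda\sigma)^2\rceil$ probes at $g_x$. By Hoeffding's lemma, the error is $\|x\|_2\,\mathrm{bias}(g_x)/\lambda$ plus a centered sub-Gaussian variable with variance proxy $\sigma^2$. Vectors on a block are extended by zeros.

\paragraph{The algorithm.}
We build a list $\cC_v\subset\Z^v$ at every node. In round $r=1,\dots,k$, call the nodes of level $(r-1)q$ the \emph{base nodes}, and do the following.
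\begin{enumerate}
\item If $r=1$, measure each $y_j$, obtaining $\widehat y_j$, and set $\cC_j=\{z\in\Z:|z-\widehat y_j|\le2\}$. If $r>1$, let $w_u$ be the lexicographically first element of $\cC_u$ at each base node $u$, and measure $\ip{y_u}{w-w_u}$ for every other $w\in\cC_u$. All these calls form one batch.
\item Process the next $q$ levels from the bottom up. The candidates at $v$ are the elements of the product of its children's lists. Substituting the measurements of this round into \eqref{eq:linear} gives an estimated score $\widehat H_v(z)$ for each candidate, up to an additive constant that does not depend on $z$. Let $\cC_v$ consist of the candidates within $2T$ of the best estimated score. If $|\cC_v|>K$, stop and return $0$.
\end{enumerate}
Finally, let $\widehat z$ be the candidate with the best estimated score at the root, and return $B\lambda G^\sharp(\widehat z-\xi)$.

\paragraph{Step 1: independence.}
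Let $f=y-\lfloor y\rfloor$ and $\widetilde\Gamma_v(z)=\Gamma_v(z+\lfloor y_v\rfloor)$. Given $G$, the vector $f$ is uniform on $[0,1)^M$. Given $(G,\xi)$, the table $\widetilde\Gamma$ consists of independent standard Gumbel variables. Hence \emph{$(f,\widetilde\Gamma)$ is independent of $G$}.

The scores built from $(y,\Gamma)$ are the translates by $\lfloor y\rfloor$ of those built from $(f,\widetilde\Gamma)$. So the following are functions of $(f,\widetilde\Gamma)$: the events (i)--(iii), the rounding error $e=z^*(y)-y$, and the set $\mathcal X$ that consists of the coordinate vectors and all differences
\[
w-w',\qquad w\ne w'\in\cL_v(5T),\quad v\text{ internal},\quad\|w-w'\|_\infty\le4.
\]

\paragraph{Step 2: the bias is small.}
Condition on $(f,\widetilde\Gamma)$ satisfying (ii). Then $|\mathcal X|\le2MLK^2$. Each $x\in\mathcal X$ has $\|x\|_2^2\le16M$, and $g_x\sim\N(0,I_n)$ by Step~1. Lemma~\ref{lem:probe}, Markov's inequality and \eqref{eq:D} show that the following event fails with probability at most $\rho/10$:
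\begin{enumerate}
\item[(iv)] For every $x\in\mathcal X$, the measurement of $\ip{y}{x}$ has bias at most $\beta$ in absolute value.
\end{enumerate}

\paragraph{Step 3: the algorithm finds $z^*(y)$.}
Fix $(G,\xi,\Gamma)$ satisfying (i)--(iv). We show by induction that, outside events of small probability,
\begin{equation}\label{eq:inv}
\cL_v(T)\subseteq\cC_v\subseteq\cL_v(5T)\quad\text{at every node }v.
\end{equation}
Except with probability $2Me^{-T}$, we have $|\widehat y_j-y_j|\le1/5$ for all $j$. Then $\cC_j$ contains all integers within $1.8$ of $y_j$ and none farther than $2.2$. This gives \eqref{eq:inv} at the leaves.

Consider round $r$. If $r>1$, condition on the earlier rounds and assume \eqref{eq:inv} at the base nodes. Every vector measured in this round then lies in $\mathcal X$. For a node $v$ processed in this round, let $P_v$ be the product of the lists at the base nodes below $v$ if $r>1$. If $r=1$, let $P_v=\{z\in\Z^v:\|z-y_v\|_\infty\le3\}$. The set $P_v$ does not depend on the measurements of this round. It contains the maximizer $z_v^*$ of $H_v$ by (i). It also contains every candidate at $v$, provided the leaf estimates are accurate as above.

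Let $\eta=1$ if $r<k$ and $\eta=\rho/10$ if $r=k$. The number $W$ of base nodes below $v$ is at most $\min\{b^q,M\}$. If $r=k$, then \eqref{eq:height} gives $W\le\lceil M/b^{L-q}\rceil\le\rho^2b^q+1$. So in every round
\[
W/\eta^2\le100(b^q+\rho^{-2}).
\]
The formula for $\widehat H_v$ makes sense on all of $P_v$. For $z\in P_v$ put $\widehat\gap_v(z)=\widehat H_v(z_v^*)-\widehat H_v(z)$. By \eqref{eq:linear}, the difference $\widehat\gap_v(z)-\gap_v(z)$ is a linear combination of at most $2W$ independent measurement errors, with coefficients at most $12Ta^L$ in absolute value. Its mean is therefore at most $24Ta^LM\beta\le\eta/2$ in absolute value. Its variance proxy is at most $288T^2a^{2L}W\sigma^2\le\eta^2/(8T)$. Hence the inequality
\begin{equation}\label{eq:rel}
|\widehat\gap_v(z)-\gap_v(z)|\le\eta+\tfrac12\gap_v(z)
\end{equation}
fails with probability at most
\begin{equation}\label{eq:tail}
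2\exp\big(-T(\eta+\gap_v(z))^2/\eta^2\big)\le2e^{-T}e^{-\gap_v(z)/2}.
\end{equation}
The sum of these bounds over $z\in P_v$ is at most $2e^{-T}Z_v$.

Suppose \eqref{eq:rel} holds on $P_v$ and \eqref{eq:inv} holds at the children of $v$. By (i), the candidates include $\cL_v(T)$, and in particular $z_v^*$. The least value of $\widehat\gap_v$ among the candidates thus lies in $[-\eta,0]$. A candidate with $\gap_v(z)\le T$ is within $3T/2+2\eta\le2T$ of the best estimated score, so it is kept. A kept candidate has $\widehat\gap_v(z)\le2T$, so $\gap_v(z)\le4T+2\eta\le5T$. This proves \eqref{eq:inv} at $v$, and by (ii) the algorithm does not stop early.

At the root, $\widehat\gap(\widehat z)\le0$ gives $\gap(\widehat z)\le2\eta=\rho/5$. By (iii), $\widehat z=z^*(y)$, so the output is $\phi^*$. Summing over nodes and averaging over $(G,\xi,\Gamma)$, this step fails with probability at most $2Me^{-T}+4MLe^{-T}\le6\rho/1000$.

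\paragraph{Step 4: accuracy.}
We have $\phi^*/B=G^\sharp G\theta+\lambda G^\sharp e$. Condition on $(f,\widetilde\Gamma)$ satisfying (i). Then $e$ is a fixed vector with $\|e\|_2\le2\sqrt M$, and $G$ is still a standard Gaussian matrix.

If $n\eps_0^2\ge1$, the $i$th coordinate of $G^\top G\theta/M$ is an average of $M$ independent variables with mean $\theta_i$. Each is a product of two centered Gaussians of variance at most one. The $i$th coordinate of $G^\top e/M$ is a centered Gaussian of variance at most $4/M$. Bernstein's inequality and a union bound give $\|\phi^*/B-\theta\|_\infty\le\eps_0$, except with probability $4n\exp(-cM\eps_0^2)\le\rho/10$.

If $n\eps_0^2<1$, then $G^\sharp G\theta=\theta$. The least singular value of $G$ is at least $\sqrt M/2$ except with probability $\rho/20$, and then $\|G^\sharp e\|_2\le4$. The law of $G^\sharp e$ is rotation invariant. Hence $\|G^\sharp e\|_\infty\le C\sqrt{\Lambda/n}\,\|G^\sharp e\|_2$ except with probability $\rho/20$. The choice of $\lambda$ gives error at most $\eps_0$.

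In both cases $\|\phi^*-\phi\|_\infty\le\eps$. The total failure probability is at most
\[
\rho\left(\tfrac1{15}+\tfrac1{10}+\tfrac6{1000}+\tfrac1{10}\right)<\rho/3.
\]

\paragraph{Step 5: the number of calls.}
Each leaf list has diameter at most $4$. A vector measured at a base node $u$ therefore has squared norm at most $16|u|$, and at most $K$ vectors are measured there. The base nodes partition the $M$ coordinates. In every execution, the number of calls is thus at most
\begin{equation}\label{eq:cost}
\frac{80\,kKD^2M}{\lambda^2\sigma^2}=O\Big(kKD^2T^3\Lambda^3\,a^{2L}\,\eps^{-2}(b^q+\rho^{-2})\Big).
\end{equation}
For the first algorithm, take $q=1$, $b=\lceil(M/\rho^2)^{1/k}\rceil$ and $a=T$. Then $L=k$, $T=O(\Lambda)$, $K=O(\Lambda)$ and $D=O(\Lambda^2)$. Substituting \eqref{eq:M} into \eqref{eq:cost} gives the stated bound.

For the second, take the constants $a=\lceil80/\zeta\rceil$ and $b=\lceil a^{8/\zeta}\rceil$, and the least $q$ that satisfies \eqref{eq:height}. Again $T=O(\Lambda)$ and $D=O(\Lambda^2)$. Moreover,
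\[
b^q\le b(M/\rho^2)^{1/k},\qquad a^{2L}\le(b^kM/\rho^2)^{\zeta/4},\qquad K\le2T(1000ML/\rho)^{\zeta/4}.
\]
So \eqref{eq:cost} gives the stated bound. Each node has at most $K^b$ candidates, and scoring one reads at most $ML$ entries of $\Gamma$. The running time is therefore polynomial. This proves Theorem~\ref{thm:upper}. \qed

\begin{proof}[Proof of Proposition~\ref{prop:margin}]
For the Banzhaf value, $\nu$ is the point mass at $0$ and $S(X,0)$ is a uniformly random set. Define $\theta'$ and $y'$ from $U'$. Bessel's inequality gives $\|\theta'-\theta\|_2\le2^{-n/2}\|U'-U\|_2$. By Step~1, the vector $y'-y=G(\theta'-\theta)/\lambda$ is independent of $(f,\widetilde\Gamma)$. Its coordinates are independent centered Gaussians. By \eqref{eq:M} and the hypothesis, their standard deviation is at most $\rho/(300T^{3/2}a^L\sqrt M)$. In particular, $\|y'-y\|_\infty\le1$ except with probability $2Me^{-T}$.

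Condition on $(f,\widetilde\Gamma)$ satisfying (i) and (iii), and let $\|z-y\|_\infty\le3$. Replacing $y$ by $y'$ changes the root score of $z$, relative to that of $z^*(y)$, by $2Ta^L\ip{y'-y}{z-z^*(y)}$. This is a centered Gaussian of variance at most $\eta^2/(8T)$, where $\eta=\rho/10$. As in \eqref{eq:tail}, the change is at most $\eta+\gap(z)/2$ for all such $z$, except with average probability $4e^{-T}$. By (iii), $z^*(y)$ then beats every other such $z$ under $y'$.

Event (i) for $y'$ puts $z^*(y')$ within $3$ of $y$ in every coordinate. Hence $z^*(y')=z^*(y)$. The analysis above fails with probability at most $\rho/3$ for each execution, and this includes (i) and (iii). The total is at most $2\rho/3+(2M+4)e^{-T}<\rho$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:main}}\label{s:lower}

We use three published results. In the first two, $X$ and $X'$ are standard Gaussian vectors whose coordinate pairs $(X_i,X_i')$ are jointly Gaussian, independent across $i$, and have correlations in $[0,\varrho]$.
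\begin{itemize}
\item \emph{Hypercontractivity} (Nelson, 1973). For $\delta>0$, $\|\E[f(X)\mid X']\|_{1+\delta}\le\|f(X)\|_{1+\varrho^2\delta}$.
\item \emph{Borell's inequality} (Borell, 1985). $\Pr[X\in A,X'\in A]$ is at most its value when all correlations equal $\varrho$ and $A$ is replaced by a half-space of the same Gaussian measure.
\item \emph{The coin bound} (Impagliazzo et al., 2022, Lemma~7.2). Let $\tau<1/4$ and $\rho<1/16$. Suppose an algorithm distinguishes the biases $1/2\pm\tau$ with error at most $1/16$, and that for every bias two executions with the same seed agree with probability at least $1-\rho$. Then it uses $\Omega((\rho\tau)^{-2})$ flips.
\end{itemize}
The first two are usually stated for equal correlations. Lowering a correlation composes the conditional expectation with an $L^p$ contraction. It also cannot increase $\Pr[X\in A,X'\in A]$, by the Hermite expansion of $\mathbf 1_A$. This gives the forms above.

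The main step is a lower bound for locating a Gaussian point in a partition into small cells. From here on, $\theta$ denotes a standard Gaussian vector of any dimension, and $\gamma$ denotes its law.

\begin{lemma}\label{lem:locate}
Let $\Pi$ be a measurable function of $\theta$ with finitely many values, and call its level sets cells. Suppose that the cells of measure at most $e^{-h}$ have total measure at least $0.9$. Let $\rho\le1/100$, and suppose that
\[
Q:=\Big(\frac{h}{e^3(40\rho)^2}\Big)^{1/k}\ge\frac{k^3}{\rho^2}.
\]
In each of $k$ rounds, a procedure adaptively chooses a matrix $V$ with $\|V\|_F^2\le J$ and observes $V\theta$ plus independent standard Gaussian noise. If it outputs $\Pi(\theta)$ with probability at least $1-\rho$, then
\[
J>\frac{(Q-1)h}{10e^3k^2\log Q}.
\]
\end{lemma}

\begin{proof}
Suppose that $J$ is at most the displayed bound. Put $\delta=1/k$ and, for $0\le r\le k-1$,
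\[
h_r=\frac{h}{Q^r(1+\delta)^{3r}},\qquad h_r'=\frac{h_r}{1+\delta}.
\]
Since $(1+\delta)^{3k}\le e^3$,
\begin{equation}\label{eq:h}
h_r\ge h_r'\ge e^{-3}h/Q^r\ge(40\rho)^2Q\ge1600k^3.
\end{equation}

\emph{Splitting a round.}
Consider round $r+1$. Let $\omega_i$ be the nonzero eigenvalues of $V^\top V$, with orthonormal eigenvectors $v_i$. The round is equivalent to observing each $\ip{\theta}{v_i}$ with independent Gaussian noise of variance $1/\omega_i$. Put $t=(Q-1)Q^r$, and replace the round by two steps.
\begin{itemize}
\item Step A reveals the observations with $\omega_i>t$.
\item Step B reveals $\theta$ plus independent $\N(0,I/t)$ noise.
\end{itemize}
The remaining observations can be simulated from step B by adding independent noise, which we include in the record. The output of the procedure is then a function of the record. Each choice of $V$ depends only on the past. Hence the posterior of $\theta$ is always Gaussian, and after $r$ rounds its covariance is at most $Q^{-r}I$.

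Let $Y_r$ be the negative logarithm of the posterior probability of the true cell after $r$ rounds. Let $Y_r'$ be the same quantity after the next step A. By hypothesis, $\Pr[Y_0\ge h_0]\ge0.9$.

\emph{Step A reveals little.}
The function $\log(1+x)/x$ is decreasing, and $\sum_i\omega_i\le J$. So, given the past, the mutual information between $\theta$ and step A is at most
\[
\frac12\sum_{\omega_i>t}\log\Big(1+\frac{\omega_i}{Q^r}\Big)\le\frac{J\log Q}{2(Q-1)Q^r}=:I_r.
\]
The expectation $\E[Y_r-Y_r']$ is the conditional mutual information between $\Pi(\theta)$ and step A, so it is at most $I_r$. Summing over cells gives $\E e^{Y_r'-Y_r}\le1$, and hence $\E(Y_r'-Y_r)_+\le1$. Therefore $\E(Y_r-Y_r')_+\le I_r+1$. Since $h_r-h_r'=h_r/(k+1)$, Markov's inequality and \eqref{eq:h} give
\begin{equation}\label{eq:A}
\Pr[Y_r\ge h_r,\ Y_r'<h_r']\le\frac{2k(I_r+1)}{h_r}\le\frac1{10k}+\frac1{800k}.
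\end{equation}

\emph{Step B divides by about $Q$.}
Condition on the record through step A. In an eigenbasis of the posterior covariance, $\theta$ and the observation of step B form independent Gaussian coordinate pairs. Their squared correlations are at most
\[
\kappa:=\frac{t}{t+Q^r}=1-\frac1Q.
\]
Let $A$ be a cell whose current posterior probability is $p\le e^{-h_r'}$, and let $p'$ be its posterior probability after step B. Hypercontractivity gives
\[
\E[(p')^\delta\mid\theta\in A]=\frac{\E[(p')^{1+\delta}]}{p}\le p^{\delta(1-\kappa)/(1+\kappa\delta)}\le p^{\delta/(Q(1+\delta))}.
\]
For $r\le k-2$, the last expression is at most $e^{-\delta(1+\delta)h_{r+1}}$. By Markov's inequality and \eqref{eq:h},
\begin{equation}\label{eq:B}
\Pr[Y_r'\ge h_r',\ Y_{r+1}<h_{r+1}]\le e^{-\delta^2h_{r+1}}\le e^{-1600k}.
\end{equation}
Summing \eqref{eq:A} and \eqref{eq:B} over the rounds gives $\Pr[Y_{k-1}'\ge h_{k-1}']\ge1/2$.

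\emph{The last step B.}
Draw $\theta'$ from the final posterior, independently of $\theta$ given the record. The pairs (record, $\theta$) and (record, $\theta'$) have the same law. The output therefore equals each of $\Pi(\theta)$ and $\Pi(\theta')$ with probability at least $1-\rho$, and
\begin{equation}\label{eq:agree}
\Pr[\Pi(\theta)\ne\Pi(\theta')]\le2\rho.
\end{equation}
Now condition on the record before the last step B. After standardizing in the eigenbasis, $\theta$ and $\theta'$ have independent Gaussian coordinate pairs with correlations in $[0,\kappa]$. Let $A$ be a cell whose posterior probability is $1-\Phi(u)\le e^{-h_{k-1}'}$. Since $1-\Phi(x)\ge e^{-x^2}$ for $x\ge2$, we have $u^2\ge h_{k-1}'$. Put $s=\sqrt{1-\kappa^2}\ge Q^{-1/2}$. Then $us\ge40\rho$ by \eqref{eq:h}.

Let $X,W$ be independent standard normal variables. Borell's inequality gives
\begin{align*}
\Pr[\theta'\notin A\mid\theta\in A]&\ge\Pr[\kappa X+sW<u\mid X\ge u]\\
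&\ge\Pr[W<-1]\,\Pr[X\le u+s\mid X\ge u]\\
&\ge0.15\,(1-e^{-us})\ge0.15\cdot32\rho.
\end{align*}
The last inequality uses $\rho\le1/100$. The true cell is of this kind with probability at least $1/2$. So $\Pr[\Pi(\theta)\ne\Pi(\theta')]\ge2.4\rho$, which contradicts \eqref{eq:agree}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider a $k$-round $(\tau,\rho)$-replicable ranker that makes at most $m$ calls.

\emph{One comparison.}
Given a coin of bias $p$, answer a call on $S$ with a flip if $1\in S$, and with $1/2$ otherwise. Then $U(S\cup1)-U(S\cup2)=p-1/2$ for $S\subseteq N\setminus\{1,2\}$. The order of points $1$ and $2$ solves the coin problem, so
\begin{equation}\label{eq:coin}
m\ge c(\rho\tau)^{-2}.
\end{equation}
This proves the theorem when $d$ is bounded by an absolute constant. We may therefore assume that $d$ is large.

\emph{A hard family.}
Let $\alpha=\tau/\Phi'(9)$ and $d_0=\min\{n,\lfloor\alpha^{-2}\rfloor\}$. Then $\alpha\le1$ and $cd\le d_0\le d$. Let $x_S\in\{\pm1\}^{d_0}$ have $x_S(i)=1$ exactly when $i\in S$. Draw $\theta\sim\N(0,I_{d_0})$ and define
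\[
\Uhat(S)=\mathbf 1[\alpha\ip{\theta}{x_S}+W>0],\qquad\text{so that}\qquad U(S)=\Phi(\alpha\ip{\theta}{x_S}),
\]
with a fresh standard normal $W$ for each call. With probability at least $0.99$,
\begin{equation}\label{eq:typical}
\|\theta\|_2^2\le2d_0\qquad\text{and}\qquad\Big|\sum_l\theta_l\Big|\le3\sqrt{d_0}.
\end{equation}

We claim that under \eqref{eq:typical}, every pair $i,j\le d_0$ with $\theta_i-\theta_j\ge1$ is $\tau$-distinguishable. Let $S$ be a uniform subset of $N\setminus\{i,j\}$ of any given size, and let $A_S=\alpha\sum_{l\ne i,j}\theta_lx_S(l)$. The products $x_S(l)x_S(l')$ for distinct $l,l'\notin\{i,j\}$ have a common mean in $[-1,1]$. Also $|\theta_i+\theta_j|\le2\sqrt{d_0}$. Hence
\[
\E A_S^2\le\alpha^2\Big(2\|\theta\|_2^2+\Big(\sum_{l\ne i,j}\theta_l\Big)^2\Big)\le29\alpha^2d_0\le29,
\]
and $|A_S|\le8$ with probability at least $1/2$. We have
\[
U(S\cup i)-U(S\cup j)\ge\Phi(A_S+\alpha)-\Phi(A_S-\alpha).
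\]
The right side is always nonnegative, and it is at least $2\alpha\Phi'(9)=2\tau$ when $|A_S|\le8$. This proves the claim.

\emph{The cells are small.}
For a ranking $\pi$, let $K_\pi$ be the set of $\theta$ such that $\theta_i-\theta_j<1$ whenever $i,j\le d_0$ and $\pi$ places $j$ above $i$. If \eqref{eq:typical} holds and $\pi$ is $\tau$-correct, then $\theta\in K_\pi$. Considering $\lfloor d_0/2\rfloor$ disjoint pairs gives
\[
\gamma(K_\pi)\le\Phi(1/\sqrt2)^{\lfloor d_0/2\rfloor}\le\tfrac12e^{-h},\qquad h:=d_0/10.
\]
By averaging, fix a seed for which two executions agree and are $\tau$-correct with probability at least $1-\rho$ over $\theta$ and the scores. Let $\Pi(\theta)$ be the most likely output given $\theta$, with ties broken in a fixed order. The collision probability of a distribution is at most its largest atom. So one execution outputs $\Pi(\theta)$ with probability at least $1-\rho$, and
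\[
\Pr[\theta\notin K_{\Pi(\theta)}]\le2\rho+0.01\le0.03.
\]
A cell $\{\Pi=\pi\}$ of measure greater than $e^{-h}$ has at least half of its mass outside $K_\pi$. Such cells therefore have total measure at most $0.06$.

\emph{Conclusion.}
Reveal to the ranker the real numbers $\alpha\ip{\theta}{x_S}+W$, from which it can compute the scores. It becomes a procedure as in Lemma~\ref{lem:locate}, with $J=m\alpha^2d_0$. The number $Q$ of that lemma satisfies $c(d/\rho^2)^{1/k}\le Q\le d/\rho^2$. If $Q\ge k^3/\rho^2$, the lemma gives $m\ge cQ/(\tau^2k^2\log Q)$. Otherwise \eqref{eq:coin} gives $m\ge cQ/(\tau^2k^3)$. Averaging the resulting bound with \eqref{eq:coin} proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds follow from Theorem~\ref{thm:lower}. For the upper bounds, apply Theorem~\ref{thm:upper} to the Banzhaf value with $\eps=\tau/3$, and sort the output, breaking ties by index. With probability at least $1-2\rho/3$, both executions return $\phi^*$ and its ranking is $\tau$-correct. For unlimited rounds, take $k=\lceil\sqrt{\log d/\log\Lambda}\rceil$ and use $(d/\rho^2)^{1/k}\le d^{1/k}\rho^{-2}$.
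\end{proof}

\end{document}
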